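# A Short Convergence Proof for Inverter Controllers Seeking Relaxed AC Optimal Power Flow Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the feedback controller of Dall'Anese, Dhople, and Giannakis, which steers photovoltaic (PV) inverters toward the solution of a semidefinite relaxation of the AC optimal power flow (OPF) problem. A short, self-contained proof of their convergence theorem is given. Observed only when the network operator updates, the asynchronous closed loop is an ordinary dual subgradient method with a vanishing additive error, and one distance estimate yields convergence. Neither $\epsilon$-subgradients nor square-summable stepsizes are needed. The hypotheses are the original ones, including a tracking assumption and three properties that the original analysis takes for granted: a unique Lagrange multiplier, a unique Lagrangian minimizer (for the matrix iterates), and an output that follows a convergent reference (between samples). Examples show that these properties cannot simply be omitted. The third is shown to be superfluous for the inverter model with continuous dynamics, and the first is relaxed to existence when the stepsizes are square-summable.

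**Index Terms**—Distribution systems, inverter control, dual subgradient methods, asynchronous optimization.

## I. Introduction

Setpoints for PV inverters are traditionally dispatched after an OPF solver has terminated. The controller of [1] applies every intermediate setpoint at once and feeds the measured powers back into a dual iteration. Two errors result: outputs are sampled before they settle, and the operator's matrix variable is refreshed only once every $M$ steps. The main theorem of [1] asserts that the loop nevertheless reaches the optimum of the relaxed OPF problem.

The proof in [1] extends the synchronous analysis of [2]. It splits the dual function in two and derives an $\epsilon$-subgradient inequality for each part, with a telescoping sum for the outdated matrix. It then shows that the weighted errors are summable and invokes a convergence theorem of Kiwiel [3, Thm. 3.4]. Later work on feedback-based and asynchronous optimization, such as [4]–[6], analyzes different iterations. No other proof of the theorem of [1] is known to the present author.

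The proof given here inspects the loop on the operator's clock. At those instants the matrix variable is up to date, and the next $M$ dual updates add up to one exact subgradient step plus an error that tends to zero. If the multiplier is unique, the dual function decays at least linearly outside any ball around it. The exact step therefore eventually dominates the error, and the iterates are trapped near the multiplier. The splitting, the $\epsilon$-subgradient estimates, the summability argument, and the appeal to [3] all disappear.

The ingredients are classical. Merging a cycle of updates into one perturbed step is customary for incremental gradient methods [7]. The trapping argument goes back to Ermoliev, Polyak, and Shor; see [8, Ch. 2], and [9] for a distributed version. Subgradient methods with additive errors are studied in [10]–[12]. The contribution is the reduction of the closed loop to this elementary setting, together with a direct proof for it.

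One qualification applies. Besides its four numbered assumptions, [1] relies on three properties that it regards as their consequences, listed below as (a1)–(a3). They are not consequences, and without them the theorem is false. It is proved here with these same properties made explicit, and under weaker stepsize conditions.

Section II recalls the model, and Section III states the results. Section IV contains the counterexamples, and Section V concludes. Proofs are collected in the Appendix.

## II. Problem Formulation

### A. General problem setup

The variables of the individual systems are stacked throughout, and $\|\cdot\|$ is the Euclidean norm. For a constant exogenous input $d$, which is absorbed into $f$ and $r$, the plant is

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=r(x(t)). \tag{1}$$

As in [1], both the reference $u(t)$ and the output $y(t)$ take values in a set $\mathcal Y$.

*Assumption 1:* For each constant reference $u\in\mathcal Y$, system (1) has a locally asymptotically stable equilibrium with output $u$.

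The desired operating point $(V^{\rm opt},u^{\rm opt})$ solves

$$\text{(P1)}\qquad \min_{V\in\mathcal V,\;u\in\mathcal Y}\ H(V)+G(u)\quad\text{subject to}\quad h(V)-u+d=0. \tag{2}$$

Here $\mathcal V$ is a compact convex set of positive semidefinite matrices, $h$ is affine, $H$ is convex, and $G$ is strongly convex with modulus $\mu>0$. Both costs are finite. They are understood to be lower semicontinuous, so that the minima below are attained.

*Assumption 2:* The set $\mathcal Y$ is compact and convex, and (P1) is feasible.

By compactness, there is a constant $B$ such that

$$\|h(V)-y+d\|\le B\qquad\text{for all } V\in\mathcal V,\ y\in\mathcal Y. \tag{3}$$

### B. PV-inverter model

In [1, Sec. II-B], $x$ collects the real and reactive inverter powers, and $r(x)=x$. The vector $d$ collects the loads, $V$ stands for the outer product of the voltage phasors, and (P1) is the semidefinite relaxation of the AC OPF problem.

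## III. Feedback Controller

### A. Primer on duality

Define the Lagrangian and the dual function by

$$L(V,u,\lambda):=H(V)+G(u)+\lambda^{\mathsf T}(h(V)-u+d),\qquad q(\lambda):=\min_{\mathcal V\times\mathcal Y}L(\cdot,\cdot,\lambda).$$

The function $q$ is finite and concave, hence continuous. Its maximizers are called *multipliers*.

The minimax theorem [13] allows min and sup to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument, and affine in the other. Thus $\sup q$ is the optimal cost of (P1). It follows that every solution of (P1) minimizes $L(\cdot,\cdot,\lambda)$ whenever $\lambda$ is a multiplier. The $u$-component of any minimizer of $L(\cdot,\cdot,\lambda)$ is

$$U(\lambda):=\arg\min_{u\in\mathcal Y}\ G(u)-\lambda^{\mathsf T}u .$$

*Assumption 3:* The gradients of the equality constraints in (2) are linearly independent.

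Because of the term $-u$, this assumption always holds. It is listed only to preserve the numbering of [1].

### B. Closed-loop system

Fix sampling instants $t_0<t_1<\cdots$ tending to infinity and an integer $M\ge1$. Let $c(k):=M\lfloor k/M\rfloor$ and $y_k:=y(t_k)$. The controller [1, eq. (20)] is

$$\lambda_{k+1}=\lambda_k+\alpha_{k+1}\big(h(V_{c(k)})-y_k+d\big), \tag{4a}$$

$$u_{k+1}=U(\lambda_{k+1}), \tag{4b}$$

$$V_n\in\arg\min_{V\in\mathcal V}\ H(V)+\lambda_n^{\mathsf T}h(V),\qquad n=M,2M,\dots \tag{4c}$$

with $u(t)=u_{k+1}$ on $(t_k,t_{k+1}]$. From now on, $n$ always denotes a positive multiple of $M$. The stepsizes satisfy

$$\alpha_k\ge0,\qquad \alpha_k\to0,\qquad \textstyle\sum_k\alpha_k=\infty. \tag{5}$$

Conditions (s1)–(s3) of [1] imply (5) and, in addition, $\sum_k\alpha_k^2<\infty$.

*Assumption 4:* There are a constant $\kappa\ge 0$ and vectors $\tilde\lambda_k$ such that, for all $k\ge1$,

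$$y_k=U(\tilde\lambda_k),\qquad \|\tilde\lambda_k-\lambda_k\|\le\kappa\|\lambda_k-\lambda_{k-1}\|.$$

The three further properties used in [1] are the following.

- **(a1)** There is exactly one multiplier, $\lambda^{\rm opt}$. This is the declared purpose of Assumption 3 in [1, Sec. III-A].
- **(a2)** The function $L(\cdot,\cdot,\lambda^{\rm opt})$ has exactly one minimizer [1, App. C].
- **(a3)** If $u(t)\to u^{\rm opt}$, then $y(t)\to u^{\rm opt}$. This is how Assumption 1 is read in [1, Sec. III-B and App. C].

### C. Convergence

Set

$$\beta_n:=\alpha_{n+1}+\dots+\alpha_{n+M},\qquad s_n:=h(V_n)-u_n+d .$$

By (5), $\beta_n\to0$ and $\sum_n\beta_n=\infty$. The pair $(V_n,u_n)$ minimizes $L(\cdot,\cdot,\lambda_n)$ exactly, so $s_n$ is the ascent direction of the ideal synchronous method.

**Lemma 1.** *Under Assumptions 2 and 4, the map $U$ is $(1/\mu)$-Lipschitz, and*

$$\lambda_{n+M}=\lambda_n+\beta_n(s_n+e_n), \tag{6}$$

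*where $\|s_n+e_n\|\le B$ and $\|e_n\|\le(\kappa+1)B(\alpha_n+\beta_n)/\mu$.*

*Proof.* See Appendix A. □

**Theorem 1** (cf. [1, Thm. 1]). *Let Assumptions 1–4, property (a1), and the stepsize conditions (5) hold. For every $M\ge1$, all initial conditions, and all sampling instants, the closed loop (1), (4) satisfies:*

*(i) $\lambda_k\to\lambda^{\rm opt}$;*

*(ii) $u_k\to u^{\rm opt}$ and $y_k\to u^{\rm opt}$, and under (a2) also $V_{c(k)}\to V^{\rm opt}$;*

*(iii) under (a3), $y(t)\to u^{\rm opt}$ as $t\to\infty$.*

*Proof.* See Appendix B. □

This contains the theorem of [1] under the premises used there. The next two statements weaken those premises and play no role in the proof of Theorem 1.

**Proposition 1.** *If $f$ is continuous and $r(x)=x$, as in the inverter model, then claim (iii) of Theorem 1 holds without assuming (a3).*

*Proof.* See Appendix C. □

**Proposition 2.** *If also $\sum_k\alpha_k^2<\infty$, then (a1) may be replaced by the existence of a multiplier. In that case $\lambda_k$ converges to some multiplier, and Theorem 1 and Proposition 1 hold with $\lambda^{\rm opt}$ denoting this limit.*

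*Proof.* See Appendix D. □

*Remark (stepsizes).* The simulations in [1, Sec. V] use stepsizes of the form $4/\sqrt k$. These violate (s3) but satisfy (5).

*Remark (tracking).* Theorem 1 remains true if Assumption 4 is weakened to $y_k-u_k\to0$, a condition that is also necessary for claim (ii). Indeed, Appendix B needs from Assumption 4 only this limit and $e_n\to0$. The latter follows because, by Appendix A, $e_n$ is an average of the vectors $u_n-y_k$ with $n\le k<n+M$, and $\|u_n-y_k\|\le B\beta_n/\mu+\|u_k-y_k\|$.

## IV. Test Cases

Two scalar instances show that (a1)–(a3) do not follow from Assumptions 1–4. Both have $\mathcal V=[0,2]$, $\mathcal Y=[-1,1]$, $h(V)=V-1$, and $G(u)=u^2/2$. Both use the plant

$$\dot a=\operatorname{sgn}(u-a)\,|u-a|^{1/2},\qquad \dot b=\min\{1,\,b^2-b\},\qquad y=a\cos^2 b+\sin^2 b,$$

with $(a(0),b(0))=(0,\pi)$ and $t_k=k\pi$.

The equilibrium $(u,0)$ satisfies Assumption 1. The state $a$ stays in $[-1,1]$ and reaches any constant reference within time $2\sqrt2<\pi$, while $b(t)=\pi+t$. Hence $y(t)\in\mathcal Y$ and $y_k=u_k$ for $k\ge1$, so Assumption 4 holds with $\kappa=0$.

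In the first case, $d=2$. The only feasible point is $(V,u)=(0,1)$, with cost $1/2$ for both choices of $H$ below. If $H=0$, every $\lambda\ge1$ is a multiplier. If $H(V)=-\sqrt V$, then $q(\lambda)=1/2-1/(4\lambda)$ for $\lambda\ge1$, and no multiplier exists.

In the second case, $d=0$ and $H=0$. The solution is $(V^{\rm opt},u^{\rm opt})=(1,0)$, and $\lambda^{\rm opt}=0$ is the only multiplier because $q(\lambda)\le-|\lambda|$ and $q(0)=0$. Take $M=1$, $\alpha_k=1/(k+1)$, $\lambda_0=\sqrt2$, and $V_0=0$. By induction every $\lambda_k$ is irrational, hence nonzero, so (4c) always returns $0$ or $2$. Thus $V_k\not\to V^{\rm opt}$. Moreover, $y(t_k+\pi/2)=1$ for all $k$, so $y(t)\not\to u^{\rm opt}$. These two failures are independent: the first persists with the output $y=a$, and the second with the cost $H(V)=(V-1)^2$.

## V. Concluding Remarks

On the operator's clock, unsettled outputs and outdated matrices act as a single vanishing perturbation of the loads. Under the premises of [1], this observation reduces the convergence theorem to one distance estimate and removes the need for square-summable stepsizes. Convergence rates and time-varying loads have not been addressed.

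## Appendix

### A. Proof of Lemma 1

Let $u=U(\lambda)$ and $u'=U(\lambda')$. Strong convexity gives

$$G(u')-G(u)\ge\lambda^{\mathsf T}(u'-u)+\tfrac{\mu}{2}\|u'-u\|^2 .$$

Adding the same inequality with the roles exchanged yields $\mu\|u-u'\|^2\le(\lambda-\lambda')^{\mathsf T}(u-u')$. Hence $U$ is $(1/\mu)$-Lipschitz.

For $n\le k<n+M$, the matrix in (4a) is $V_n$. Summing these $M$ updates gives

$$\lambda_{n+M}=\lambda_n+\beta_n\big(h(V_n)-\bar y+d\big),$$

where $\bar y\in\mathcal Y$ is the average of the samples $y_k$ with weights $\alpha_{k+1}/\beta_n$ (take $\bar y=y_n$ if $\beta_n=0$). This is (6) with $e_n:=u_n-\bar y$, and $\|s_n+e_n\|\le B$ by (3). For the same $k$, Assumption 4 and (3) give

$$\mu\|u_n-y_k\|\le\|\lambda_n-\lambda_k\|+\|\lambda_k-\tilde\lambda_k\|\le B\beta_n+\kappa B\alpha_k .$$

Since $\alpha_k\le\alpha_n+\beta_n$, averaging over $k$ proves the bound on $e_n$. □

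### B. Proof of Theorem 1

*Claim (i).* Put $\rho_n:=\|\lambda_n-\lambda^{\rm opt}\|$ and $\Delta(\lambda):=q(\lambda^{\rm opt})-q(\lambda)$. Since $L(V_n,u_n,\lambda_n)=q(\lambda_n)$,

$$s_n^{\mathsf T}(\lambda^{\rm opt}-\lambda_n)=L(V_n,u_n,\lambda^{\rm opt})-q(\lambda_n)\ge\Delta(\lambda_n). \tag{7}$$

Subtracting $\lambda^{\rm opt}$ from (6) and squaring therefore gives

$$\rho_{n+M}^2\le\rho_n^2-\beta_n\big[\,2\Delta(\lambda_n)-2\|e_n\|\rho_n-B^2\beta_n\big]. \tag{8}$$

Fix $R>0$. By (a1) and continuity, the minimum of $\Delta$ on the sphere of radius $R$ about $\lambda^{\rm opt}$ is positive; call it $\delta R$. Since $\Delta$ is convex and vanishes at the center, $\Delta(\lambda_n)\ge\delta\rho_n$ whenever $\rho_n\ge R$.

Both $e_n$ and $\beta_n$ tend to zero. Hence, for all large $n$,

$$2\|e_n\|\le\delta,\qquad 2B^2\beta_n\le\delta R,\qquad B\beta_n\le R .$$

For such $n$, if $\rho_n\ge R$, the bracket in (8) is at least $\delta R/2$. If $\rho_n<R$, then (6) gives $\rho_{n+M}\le2R$. In either case,

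$$\rho_{n+M}^2\le\max\big\{4R^2,\ \rho_n^2-\tfrac12\delta R\,\beta_n\big\}. \tag{9}$$

Because $\sum_n\beta_n=\infty$, inequality (9) forces $\rho_n$ to enter $[0,2R]$ and remain there. As $R$ is arbitrary, $\rho_n\to0$. Finally, $\|\lambda_k-\lambda_{c(k)}\|\le B\beta_{c(k)}\to0$, so $\lambda_k\to\lambda^{\rm opt}$.

*Claim (ii).* Since $U$ is Lipschitz, $u_k=U(\lambda_k)\to U(\lambda^{\rm opt})=u^{\rm opt}$ and $\|y_k-u_k\|\le\kappa B\alpha_k/\mu\to0$. The equality in (7) gives

$$L(V_n,u_n,\lambda^{\rm opt})\le q(\lambda^{\rm opt})+B\rho_n .$$

By lower semicontinuity, every limit point of $(V_n,u_n)$ minimizes $L(\cdot,\cdot,\lambda^{\rm opt})$. Under (a2), the only such point is $(V^{\rm opt},u^{\rm opt})$. Compactness of $\mathcal V$ then yields $V_n\to V^{\rm opt}$.

*Claim (iii).* By (ii), $u(t)\to u^{\rm opt}$, and (a3) applies. □

### C. Proof of Proposition 1

This is an instance of the converging-input converging-state principle; see [14]. A direct proof follows.

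Since $r(x)=x$, Assumption 1 says that $u^{\rm opt}$ is an asymptotically stable equilibrium of

$$\dot\xi=f(\xi,u^{\rm opt}). \tag{10}$$

Let $\varphi(t):=\|x(t)-u^{\rm opt}\|$. Claim (ii) gives $\varphi(t_k)\to0$. Suppose that $\limsup_{t\to\infty}\varphi(t)>0$. Choose $0<R_1<R_2<\limsup\varphi$ so that every solution of (10) starting at distance $R_1$ from $u^{\rm opt}$ stays at distance less than $R_2$ and tends to $u^{\rm opt}$.

By continuity, there are intervals $[\sigma_j,\sigma_j+T_j]$, with $\sigma_j\to\infty$, on which $\varphi$ moves from $R_1$ to $R_2$ without leaving $[R_1,R_2]$. The arcs

$$\xi_j(s):=x(\sigma_j+\min\{s,T_j\}),\qquad s\ge0,$$

are uniformly bounded. They are also uniformly Lipschitz, because $f$ is bounded on compact sets. By the Arzelà–Ascoli theorem, along a subsequence $\xi_j\to\xi$ locally uniformly and $T_j\to T\in[0,\infty]$.

Since $u(t)\to u^{\rm opt}$, passing to the limit in the integral form of (1) shows that $\xi$ solves (10) on $[0,T)$. It starts at distance $R_1$ from $u^{\rm opt}$. If $T<\infty$, it reaches distance $R_2$ at time $T$. If $T=\infty$, it never comes closer than $R_1$. Both alternatives contradict the choice of $R_1$ and $R_2$. □

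### D. Proof of Proposition 2

The standard quasi-Fejér argument is used; see, e.g., [15]. Inequality (8) holds with any multiplier in the role of $\lambda^{\rm opt}$. The numbers $w_n:=\beta_n\|e_n\|+B^2\beta_n^2$ are summable, by Lemma 1 and $\sum_k\alpha_k^2<\infty$. Since $2\rho_n\le1+\rho_n^2$, (8) gives

$$1+\rho_{n+M}^2\le(1+w_n)(1+\rho_n^2)-2\beta_n\Delta(\lambda_n). \tag{11}$$

As $\Delta\ge0$, it follows, with all indices running over multiples of $M$, that

$$\sup_{m\ge n}\,(1+\rho_m^2)\le(1+\rho_n^2)\prod_{j\ge n}(1+w_j). \tag{12}$$

Thus $\lambda_n$ is bounded, and summing (11) gives $\sum_n\beta_n\Delta(\lambda_n)<\infty$. Hence $\liminf\Delta(\lambda_n)=0$, and some limit point of $\lambda_n$ is a multiplier.

Take this point as $\lambda^{\rm opt}$. The right-hand side of (12) then tends to $1$ along a subsequence, so $\rho_n\to0$. The rest of Appendix B, and Appendix C, make no use of uniqueness of the multiplier. □
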